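# Undecidability of Exact Constraint Realizability in Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi and Tan showed that the interpolating parameters of an analytic network that obey a pointwise output constraint form a null set, under suitable hypotheses. We ask when this set is nonempty for some architecture. For sigmoid, tanh, Swish and Mish, we prove that no algorithm can decide this. There is a fixed quartic constraint for which the question is undecidable with one real input and two training points with integer labels. The number of neurons required has no computable bound, although two neurons make the violation arbitrarily small on any bounded domain. For GELU the answer is entirely different: a polynomial constraint can be met exactly if and only if it holds on the affine hull of the labels. We also show that no nonconstant network with any of these five activations has outputs of constant norm. The undecidability proof models networks of every depth by rational functions with simple poles, and uses this restriction to isolate the multiplication maps of an elliptic curve. All results are unconditional and hold without genericity assumptions on the weights.

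**Keywords:** neural networks; constraint satisfaction; undecidability; Hilbert's tenth problem; functional transcendence

**MSC:** 68T07; 03D35; 11U05

## 1. Introduction

Networks are often required to produce outputs on an algebraic set: vectors summing to one, unit normals, rotation matrices. Qi and Tan [1] studied the set $M_{\rm good}$ of parameters that fit the training data and satisfy such a constraint at every input. They proved that it has measure zero among the interpolating parameters, and interpreted this as a gap between what a network can express and what it can learn. That interpretation needs $M_{\rm good}$ to contain a point. When does it?

Consider two plane conics. With $\sigma$ the sigmoid, the network
$$x\mapsto\bigl(1+\sigma(x),\ 1-\tfrac12\sigma(x+\log 2)\bigr)$$
lies exactly on the hyperbola $y_1y_2=1$. In contrast, we will see that no nonconstant sigmoid network lies on the circle, whatever its size. Universal approximation cannot tell these cases apart, and one would like a criterion that does.

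We prove that there is no effective criterion for sigmoid, tanh, Swish or Mish. For a suitable fixed constraint, the values of a single label coordinate that admit an exact solution can form any recursively enumerable set of integers. GELU, the remaining activation listed in [1], does have a criterion: the constraint must hold on the affine hull of the labels.

The undecidability proof has three ingredients. Every network has a rational model with only simple poles. One hidden layer can represent any finite list of polynomials in $2^{-x}$, up to a common factor. Finally, a system of equations on an elliptic curve forces an unknown to be an integer once double poles are forbidden.

Our contributions are: (1) the undecidability theorem and the absence of a computable size bound; (2) the complete criterion for GELU; (3) an obstruction that excludes unit-norm outputs for all five activations. Earlier work is reviewed in Section 2 and background in Section 3. The proofs occupy Section 4, and Section 5 considers their scope.

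## 2. Related Work

Qi and Tan [1] exclude the trivial reason for $M_{\rm good}$ to be empty, namely labels that violate the constraint. Kratsios et al. [2] point out that classical approximation theorems give no guarantee of exact constraint satisfaction, and obtain one by changing the architecture. Neither work determines when an ordinary network can meet a constraint exactly.

Decision problems have mainly been studied for a fixed architecture. Training is $\exists\mathbb R$-complete for ReLU [3]. For the sigmoid, Hankala et al. [4] showed that decidability of training is equivalent to Tarski's exponential function problem, and Isac et al. [5] proved a similar equivalence for verification. Tarski's problem has a positive answer under Schanuel's conjecture [6]. Undecidability is known for the sine activation, whose zeros supply the integers [4], and Turing completeness is known for iterated networks [7]. Our networks are neither periodic nor iterated. To our knowledge, undecidability of exact realizability was not known for any of the activations treated here.

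Encoding integers by the multiplication maps of an elliptic curve is due to Denef [8], who proved Hilbert's tenth problem unsolvable over $\mathbb R(z)$. Moret-Bailly [9] extended the method to other function fields and their semilocal subrings, by choosing $z$ so that the twisted curve gains no extra points. In these works $z$ is a coefficient of the equations. Pheidas and Zahidi [10] treated polynomial rings when one can only require an element to be nonconstant. We face that difficulty as well, because a pointwise constraint cannot refer to the input. The network chooses $z$, with arbitrary degree, and Lemma 3 must exclude the extra points for every choice.

Complex poles were used to identify sigmoidal networks by Fefferman [11] and by Vlačić and Bölcskei [12]. We use poles after separating the layers by Ax's theorem [13]. Our argument for GELU adapts Ax's method of differential forms, in the spirit of Blázquez-Sanz et al. [14]. See Jaoui and Kirby [15] for related transcendence results involving the error function.

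## 3. Preliminaries

### 3.1. Networks and Activations

A *network* with activation $\psi$ is a map
$$f=A_{L+1}\circ\psi\circ A_L\circ\cdots\circ\psi\circ A_1:\mathbb R^n\to\mathbb R^k,$$
where $L\ge1$, the $A_j$ are real affine maps, and $\psi$ acts coordinatewise. Each hidden *neuron* is a function $\psi(u)$ of the input, and $u$ is its *preactivation*. Input coordinates are written $x^1,\dots,x^n$.

All our networks are real-analytic. A polynomial constraint that holds on a nonempty open set of inputs therefore holds on $\mathbb R^n$. Quotients are taken in the fraction field of the complex-valued analytic functions on $\mathbb R^n$.

GELU is $\psi(u)=u\Phi(u)$, where $\Phi$ is the standard normal distribution function. Since $\tanh u=2\sigma(2u)-1$, tanh and sigmoid networks of the same shape compute the same maps, so we treat only the sigmoid. Sigmoid, Swish and Mish have the form
$$\psi(u)=u^\varepsilon r(e^u)\tag{1}$$
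with the following data.

| $\psi$ | $\varepsilon$ | $r(t)$ | $\mu$ |
|---|---|---|---|
| sigmoid | 0 | $t/(t+1)$ | $1$ |
| Swish | 1 | $t/(t+1)$ | $1$ |
| Mish | 1 | $(t^2+2t)/(t^2+2t+2)$ | $-4$ |

We call these activations *of logistic type*. In each case $r(0)=0$ and $r(\infty)=1$, and the poles of $r$ are simple and satisfy $t^4=\mu$. Hence
$$(t^4-\mu)\,r(t)=\pi_1t+\pi_2t^2+\pi_3t^3+\pi_4t^4,\qquad \pi_4=1.\tag{2}$$

### 3.2. Classical Tools

**Theorem 1** (Ax [13]). *Let $v_1,\dots,v_\rho$ be analytic on $\mathbb R^n$ and linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(v_1,\dots,v_\rho,e^{v_1},\dots,e^{v_\rho})$ over $\mathbb C$ is at least $\rho$ plus the generic rank of the Jacobian of $v$.*

**Theorem 2** (Davis–Putnam–Robinson–Matiyasevich [16]). *For every recursively enumerable $S\subseteq\mathbb Z$ there is an integer polynomial $D$ such that*
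$$S=\{c_0\in\mathbb Z: D(c_0,\dots,c_h)=0\text{ for some }c_1,\dots,c_h\in\mathbb Z\}.$$

**Theorem 3** (Khovanskii [17]). *Let $\chi_1,\dots,\chi_l$ be analytic on $\mathbb R$, with each $\chi_j'$ a real polynomial of degree at most $\delta$ in $x,\chi_1,\dots,\chi_j$. A real polynomial of degree at most $\delta$ in $x,\chi_1,\dots,\chi_l$ either vanishes identically or has at most $C(l,\delta)$ real zeros, where $C$ is computable.*

We also use that one hidden layer with a continuous nonpolynomial activation can interpolate any finite dataset with distinct inputs [18, Theorem 5.1].

## 4. Constraint Realizability

Let $g:\mathbb R^k\to\mathbb R$ be a polynomial, and let $(x_i,y_i)_{i=1}^m$ be data with distinct inputs. For a fixed architecture, following [1], put
$$M_{\rm good}=\{\theta: f_\theta(x_i)=y_i\text{ for all }i,\ \ g(f_\theta(x))=0\text{ for all }x\}.$$

**Definition 1.** The constraint $g$ is *realizable* on the data, for the activation $\psi$, if $M_{\rm good}\neq\varnothing$ for some depth and some widths.

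### 4.1. Simple Poles at Every Depth

The *level* of $\kappa\in\mathbb Z^\rho$ is the index of its last nonzero coordinate, or $0$ if $\kappa=0$. We write $t^\kappa=\prod_i t_i^{\kappa_i}$.

**Lemma 1** (Rational model). *For a network of logistic type there are real-analytic functions $v_1,\dots,v_\rho$, with exponentials $t_i=e^{v_i}$, such that the following hold.*

*(a) Every preactivation is uniquely of the form $\langle\kappa,v\rangle+b$ with $\kappa\in\mathbb Z^\rho$ and $b\in\mathbb R$. Give its neuron the level of $\kappa$, and let $V_i$ be the real span of the affine functions and the neurons of level at most $i$. Then $v_i\in V_{i-1}$.*

*(b) Every element of $V_i$ is a finite sum of terms*
$$\lambda(x)\prod_j r(e^{b_j}t^{\kappa^{(j)}}),\tag{3}$$
*where $\lambda$ is affine and the $\kappa^{(j)}$ have distinct levels in $\{1,\dots,i\}$.*

*(c) The functions $x^1,\dots,x^n,t_1,\dots,t_\rho$ are algebraically independent over $\mathbb C$.*

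**Proof.** List the input coordinates, and then the preactivations layer by layer. Keep each entry that is not a rational combination of earlier entries plus a constant. Dividing the kept entries by a suitable common positive integer gives $v_1,\dots,v_\rho$ for which all the $\kappa$ are integral.

Each $v_i$ is an affine combination of input coordinates and of neurons whose preactivations occur earlier in the list. Those neurons have level less than $i$. This proves (a).

A neuron of level $0$ is constant. A neuron of level $i\ge1$ equals $u^\varepsilon r(e^bt^\kappa)$, where $u\in V_{i-1}$ by (a). Induction gives (b).

In particular $\mathbb C(v,t)\subseteq\mathbb C(x,t)$. The Jacobian of $v$ has rank $n$, so Theorem 1 gives (c). □

The outputs are thus well-defined rational functions of independent variables $x,t$. Every polynomial relation among them is an identity in these variables.

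**Proposition 1.** *In this setting, let $z\in\mathbb C(x,t)$ be nonconstant. There is a field embedding $\iota:\mathbb C(x,t)\to\mathbb C(s)$, not necessarily fixing $\mathbb C$, such that $\iota(z)$ is nonconstant and the image of every output has at most simple poles on $\mathbb P^1$.*

**Proof.** Choose one of the independent variables on which $z$ depends, and call it $s$. Let $K$ be an algebraic closure of the field generated over $\mathbb C$ by the others. We show that each term (3) has at most simple poles as an element of $K(s)$.

If $s$ is an input coordinate, the term is affine in $s$. Suppose instead that $s=t_i$. A factor $r(e^bt^\kappa)$ with $\kappa_i=0$ belongs to $K$. Any other factor is finite at $s=0,\infty$. Its poles are the roots of $e^bt^\kappa=\omega$, for $\omega$ a pole of $r$, and they are simple.

Two such factors with nonproportional exponents $\kappa,\kappa'$ have no common pole. Otherwise the monomial with exponent $\kappa_i'\kappa-\kappa_i\kappa'\ne0$, which does not involve $s$, would equal a complex number, contrary to Lemma 1(c). The exponents in (3) have distinct positive levels, so they are nonproportional.

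Finally, $K$ is algebraically closed of characteristic zero and has the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$ as a field. Applying an isomorphism to the coefficients gives $\iota$. □

### 4.2. Polynomial Multiples in One Layer

The next lemma supplies the networks that will realize our constraint. Here $n=1$ and $\zeta=2^{-x}$.

**Lemma 2.** *Let $\psi$ be of logistic type and $d\ge1$. There are a space $\mathcal N$, spanned by $1$ and finitely many functions $\psi(wx+b)$, and a function $H$ with $H(0)\ne1$ and $H(1)\neq1$, such that*
$$\zeta^{-1}H,\ \zeta^{-2}H\in\mathcal N,\qquad \zeta^l(1-H)\in\mathcal N\quad(0\le l\le d).$$

**Proof.** The functions $e^{\nu b}$ and $be^{\nu b}$ of $b$, for integers $|\nu|\le4d+8$, are linearly independent. A finite linear combination of point evaluations can therefore take any prescribed values on them. So there are finitely many real $a_j,b_j$ with
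$$\sum_j a_j(u+b_j)^\varepsilon e^{\nu b_j}=\delta_{\nu0}\qquad(u\in\mathbb R,\ |\nu|\le 4d+8).\tag{4}$$
Define
$$H_l(u)=\mu^l\sum_j a_je^{-4lb_j}\psi(u+b_j).$$
For $-2\le l<d$, equations (1), (2) and (4) give
$$
\begin{aligned}
e^{4u}H_l-H_{l+1}
&=\mu^l\sum_j a_je^{-4(l+1)b_j}\bigl(e^{4(u+b_j)}-\mu\bigr)\psi(u+b_j)\\
&=\mu^l\sum_{\nu=1}^4\pi_\nu e^{\nu u}\sum_j a_j(u+b_j)^\varepsilon e^{(\nu-4l-4)b_j}
=\delta_{l0}\,e^{4u}.
\end{aligned}
$$
Consequently
$$e^{-4u}H_0=H_{-1},\qquad e^{-8u}H_0=H_{-2},\qquad e^{4lu}(1-H_0)=-H_l\quad(1\le l\le d).$$
Since $H_0(u)\to0$ as $u\to-\infty$, the analytic function $1-H_0$ has isolated zeros. Substitute $u=u_0-\frac14x\log2$, with $u_0$ chosen so that $x=0$ and $x=1$ avoid these zeros. Then $e^{4u}$ is a positive constant times $\zeta$, and $H=H_0$ has the required properties. □

### 4.3. Equations That Detect Integers

Let $E$ be the elliptic curve $y^2=z-z^3$, with origin $O=(0,0)$ and invariant differential $\omega=dz/y$. Negation is $(z,y)\mapsto(z,-y)$. Multiplication by an integer $c$ therefore has the form
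$$[c](z,y)=(Z_c(z),\,Y_c(z)y),\qquad Z_c,Y_c\in\mathbb Q(z).$$
The automorphism $(z,y)\mapsto(-z,\mathrm iy)$ shows that the period lattice $\Lambda$ of $\omega$ is square. Thus $\{c\in\mathbb C:c\Lambda\subseteq\Lambda\}=\mathbb Z[\mathrm i]$.

Consider the following equations in $z,c,\tilde c,Y,Z,U$:
$$
\begin{aligned}
\tilde c^{\,3}&=c^3+1,\\
Z-Z^3&=(z-z^3)Y^2,\\
5Z&=5c^2z+c^2(1-c^4)z^3+z^5U.
\end{aligned}\tag{5}
$$
The second is the twisted curve used in Denef's method [8]. The third prescribes the expansion of $Z$ at the zeros of $z$.

**Lemma 3.**

*(a) If $z$ is an indeterminate and $c\in\mathbb Z$, then (5) has a solution in $\mathbb R(z)$ with no pole at $z=0$.*

*(b) Suppose (5) holds in $\mathbb C(s)$, that $z$ is nonconstant, and that $U$ is finite at every zero of $z$ on $\mathbb P^1$. Then $c\in\mathbb Z[\mathrm i]$. If $c$ is a nonzero integer, then $Z=Z_c(z)$.*

**Proof.** (a) Let $\tilde c$ be the real cube root of $c^3+1$. For $c=0$ take $Y=Z=U=0$. Otherwise take $Z=Z_c$ and $Y=Y_c$.

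As $[c]$ is unramified and fixes $O$, the function $Z_c$ has a simple zero at $0$. From $[c]^*\omega=c\,\omega$ we get $Z_c'=cY_c$, and hence
$$(z-z^3)(Z_c')^2=c^2(Z_c-Z_c^3).$$
Write $Z_c=\sum_{j\ge1}a_jz^j$. Comparing coefficients gives successively
$$a_1=c^2,\qquad a_2=0,\qquad a_3=c^2(1-c^4)/5,\qquad a_4=0.$$
The $U$ defined by (5) is therefore finite at $0$, and so is $Y=Z_c'/c$.

(b) The first equation defines a curve of genus one, so $c$ is constant. We may assume $c\ne0$. By the third equation, $Z$ vanishes to the same order as $z$ at each zero of $z$. In particular, $Z$ is nonconstant and $Y\neq0$.

Consider the quadratic differentials
$$\vartheta_z=\frac{dz^2}{z-z^3},\qquad \vartheta_Z=\frac{dZ^2}{Z-Z^3},\qquad \vartheta=\vartheta_Z-c^2\vartheta_z$$
on $\mathbb P^1$. We show that $\vartheta=0$ by counting its zeros and poles.

Let $\Sigma=\{0,1,-1,\infty\}$. At a point where $z$ has local degree $e$, the order of $\vartheta_z$ is $e-2$ if the value of $z$ is in $\Sigma$, and $2e-2$ otherwise. The same holds for $Z$. Both differentials thus have at most simple poles.

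Their ratio is the square $(dZ/(Y\,dz))^2$. So outside $z^{-1}(\Sigma)$ both orders are even, and hence nonnegative. Away from the zeros of $z$, it follows that $\vartheta$ has at most $3\deg z$ poles, all simple.

Now work at a zero of $z$ of order $e$. Write
$$Z=c^2z(1+\beta z^2+\eta),\qquad \beta=(1-c^4)/5,$$
where $\eta=z^4U/(5c^2)$ has order at least $4e$. The operator $z\,d/dz$ does not lower orders at this point. Therefore $dZ/dz=c^2(1+3\beta z^2)+O(z^4)$, and
$$
\frac{\vartheta_Z}{\vartheta_z}
=c^2\,\frac{(1+3\beta z^2)^2(1-z^2)}{(1+\beta z^2)(1-c^4z^2)}+O(z^4)
=c^2+O(z^4),
$$
because $5\beta-1+c^4=0$. So $\vartheta$ has order at least $5e-2\ge3e$ there.

Summing over the zeros of $z$ gives at least $3\deg z$ zeros of $\vartheta$, against at most $3\deg z$ poles. A nonzero quadratic differential on $\mathbb P^1$ has divisor of degree $-4$. Hence $\vartheta=0$.

Let $C$ be the compact Riemann surface with function field $\mathbb C(s,y)$, where $y^2=z-z^3$. The nonconstant maps $\varphi_0=(z,y)$ and $\varphi=(Z,Yy)$ from $C$ to $E$ satisfy
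$$\varphi^*\omega=\pm c\,\varphi_0^*\omega,\qquad \varphi\bigl(\varphi_0^{-1}(O)\bigr)=\{O\}.$$
Represent a period $\lambda\in\Lambda$ by a loop at $O$. Lift the loop through the branched covering $\varphi_0$ to a path in $C$. Both endpoints lie over $O$, so $\varphi$ maps the path to a loop, whose period is $\pm c\lambda$. Thus $c\Lambda\subseteq\Lambda$, and $c\in\mathbb Z[\mathrm i]$.

If $c\in\mathbb Z$, then $\varphi-[\pm c]\varphi_0$ has zero differential and takes the value $O$. It vanishes identically, so $Z=Z_c(z)$. □

### 4.4. Undecidability

For $a\in\mathbb R$, let $\mathcal D_a$ be the two-point dataset
$$0\mapsto(1,1,1,1,a,0,\dots,0),\qquad 1\mapsto(1,2,2,4,a,0,\dots,0).\tag{6}$$

**Theorem 4** (Main Theorem). *For every recursively enumerable $S\subseteq\mathbb Z$ there are a dimension $k$ and an integer polynomial $g$ of degree four on $\mathbb R^k$, vanishing at all the labels (6), with the following property. For each of sigmoid, tanh, Swish and Mish, and every $a\in\mathbb R$, these statements are equivalent:*

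1. *$a\in S$;*
2. *$g$ is realizable on $\mathcal D_a$ with one hidden layer;*
3. *$g$ is realizable on $\mathcal D_a$.*

*Taking $S$ to be the halting set, realizability is undecidable for one fixed $g$.*

**Proof.** *The constraint.* Take $D$ from Theorem 2. Form the system consisting of $D(c_0,\dots,c_h)=0$ and one copy of (5) for each $c_j$. The copies share only the unknown $z$. For each copy, add an unknown equal to $U^2$.

By naming intermediate sums and products, we obtain an equivalent system $\mathcal E$ in unknowns $\xi_1=z,\ \xi_2=c_0,\ \xi_3,\dots,\xi_J$ whose equations have the forms
$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l.$$
Each new unknown is an integer polynomial in the old ones.

Let $k=J+6$, and name the outputs $(p,q,A,B,\alpha,W,X_1,\dots,X_J)$. Impose
$$q(1-W)=pA,\qquad qA=pB,\qquad qX_1=pW,\qquad X_2=\alpha W.\tag{7}$$
For each equation of $\mathcal E$, impose also the corresponding equation
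$$X_i=W,\qquad X_i+X_j=X_l,\qquad X_iX_j=WX_l.\tag{8}$$
Let $g$ be the sum of the squared differences of the two sides of all these equations. It vanishes at the labels (6). The implication 2 ⇒ 3 is trivial.

*Proof of 1 ⇒ 2.* Choose an integer zero of $D$ with $c_0=a$. By Lemma 3(a), $\mathcal E$ has a solution $\xi_j\in\mathbb R(z)$ with a common denominator $G$ satisfying $G(0)=1$. Put
$$P(z)=G(z)G(-z)(1-z^2)(1-4z^2).$$
This polynomial is even and $P(0)=1$, so $P=1+z^2P_1$ for a polynomial $P_1$. Moreover, $P$ and all the $P\xi_j$ are polynomials vanishing at $1$ and $1/2$.

Apply Lemma 2 with $d$ at least as large as all their degrees, and put $N=1-H$. Choose a real polynomial $Q$ of degree at most one with $Q(1)N(0)=1$ and $Q(1/2)N(1)=2$. Define
$$
\begin{gathered}
q=Q(\zeta)N,\qquad p=\zeta q,\qquad \alpha=a,\qquad W=P(\zeta)N,\qquad X_j=(P\xi_j)(\zeta)N,\\
A=\zeta^{-1}H-\zeta P_1(\zeta)N,\qquad B=\zeta^{-2}H-P_1(\zeta)N.
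\end{gathered}
$$
All these functions lie in $\mathcal N$, so they are the outputs of a network with one hidden layer.

They satisfy $1-W=\zeta A$, $A=\zeta B$ and $X_j=\xi_j(\zeta)W$, which give (7) and (8). At $x=0,1$ we have $\zeta=1,1/2$ respectively. There $W=X_j=0$, $A=\zeta^{-1}$ and $B=\zeta^{-2}$, so the network fits (6).

*Proof of 3 ⇒ 1.* Let a network of any depth fit (6) and satisfy (7) and (8). The function $z=p/q$ is nonconstant, since $z(0)=1$ and $z(1)=1/2$. By (7),
$$W=1-z^2B.$$
Take $\iota$ from Proposition 1. As $\iota(B)$ has at most simple poles, $\iota(W)$ equals $1$ at every zero of $\iota(z)$. In particular $W\ne0$, and the functions $\xi_j=X_j/W$ solve $\mathcal E$, with $\xi_1=z$ and $\xi_2=\alpha$.

Every $\iota(\xi_j)$ has at most a simple pole at each zero of $\iota(z)$. This applies to each $\iota(U^2)$, whose order is even. Hence each $\iota(U)$ is finite there, and Lemma 3(b) gives $\iota(c_j)=\nu+\nu'\mathrm i$ for some integers $\nu,\nu'$.

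Since $\iota$ is injective, $(c_j-\nu)^2+\nu'^2=0$. The function $c_j$ is real wherever it is defined, so $c_j=\nu$. Thus the $c_j$ are integer constants forming a zero of $D$. Finally $c_0=\alpha=\alpha(0)=a$, so $a\in S$. □

**Remark 1** (Approximation is always easy). For every real $a$, the parabola
$$x\mapsto(1,\ 1+x,\ 1+x,\ (1+x)^2,\ a,\ 0,\dots,0)$$
fits (6) and satisfies the constraint. Choose $b$ with $\psi'(b)\psi''(b)\ne0$, and divide each of
$$\psi(b+\delta x)-\psi(b-\delta x),\qquad \psi(b+\delta x)+\psi(b-\delta x)-2\psi(b)$$
by its value at $x=1$. As $\delta\to0$, the results tend locally uniformly to $x$ and $x^2$, and they agree with these functions at $0$ and $1$. So two hidden neurons fit the data exactly with arbitrarily small violation on any bounded domain, whether or not $a\in S$.

**Corollary 1** (No computable size bound). *Suppose $S$ in Theorem 4 is not recursive. For each of the four activations, no total computable function of $a$ bounds the least number of hidden neurons realizing $g$ on $\mathcal D_a$ for all $a\in S$. This holds with unrestricted depth.*

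**Proof.** Take a realizing network, and let $c=c_j\ne0$ be one of the integers obtained above. By Lemma 3(b), one of the outputs is $X=W\,Z_c(z)\not\equiv0$.

The real points of $E$ over $0\le z\le1$ form a circle group, in which the $c$-torsion points are equally spaced. Hence $Z_c$ has at least $\delta_0|c|-1$ zeros in each of $[0,\frac12]$ and $[\frac12,1]$, for an absolute constant $\delta_0>0$.

The continuous map $z:[0,1]\to\mathbb R\cup\{\infty\}$ joins $1$ to $\frac12$, so its image contains one of these intervals. Thus $X$ has at least $\delta_0|c|-1$ real zeros.

For each neuron in layer order, list $e^u$, the reciprocal of the denominator of $r(e^u)$, and $\psi(u)$. This list satisfies the hypothesis of Theorem 3, with length and degrees computably bounded by the number of neurons. All the $|c_j|$ are therefore computably bounded by that number. A computable bound on the number of neurons would let us decide $a\in S$ by a finite search for zeros of $D$. □

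**Corollary 2.** *For sigmoid and tanh, a polynomial constraint that is realizable on a dataset is realizable with two hidden layers. For rational constraints and data, realizability is many-one equivalent to the halting problem.*

**Proof.** By Lemma 1, a realizing sigmoid network has the form $f=R(t)$, where
$$R(t)=a_0+\sum_j a_j\,r(\lambda_jt^{\kappa^{(j)}}),\qquad a_j\in\mathbb R^k,\quad\lambda_j>0.\tag{9}$$
Here $g\circ R$ vanishes on the whole positive orthant, and $y_i=R(t^{(i)})$ for some positive vectors $t^{(i)}$.

Conversely, given such $R$ and $t^{(i)}$, choose a one-hidden-layer network $\tilde v$ with $\tilde v(x_i)=\log t^{(i)}$. Then $R(e^{\tilde v})$ is a realizing network with two hidden layers.

For each finite list of integer vectors $\kappa^{(j)}$, the existence of suitable $a_j,\lambda_j,t^{(i)}$ is a first-order sentence over the real field, and is decidable [19]. Enumerating the lists shows that realizability is recursively enumerable. Theorem 4 gives completeness. □

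### 4.5. The Criterion for GELU

List the nonconstant preactivations of a GELU network in layer order, omitting any that equals an earlier one up to sign. Call them $w_1,\dots,w_\rho$. Since $\psi(-u)=\psi(u)-u$, each $w_i$ is an affine function of $x,\psi(w_1),\dots,\psi(w_{i-1})$. Likewise, the output is an affine function of $x,\psi(w_1),\dots,\psi(w_\rho)$.

**Lemma 4.** *The functions $x^1,\dots,x^n,\psi(w_1),\dots,\psi(w_\rho)$ are algebraically independent over $\mathbb C$.*

**Proof.** We use induction on $\rho$, the case $\rho=0$ being clear. By the induction hypothesis, $w_1,\dots,w_\rho$ are nonconstant affine polynomials in independent variables. So $w_i^2-w_j^2=(w_i-w_j)(w_i+w_j)$ is nonconstant for $i\neq j$.

Put $\Phi_i=\Phi(w_i)$ and $\phi_i=\Phi'(w_i)$, and let $K$ be the field generated over $\mathbb C$ by $x$ and all $\Phi_i,\phi_i$. It contains the $w_i$ and is stable under the partial derivatives $\partial_1,\dots,\partial_n$, whose common constants are $\mathbb C$.

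We work with Kähler differentials of $K$ over $\mathbb C$. Elements of $K$ are algebraically independent exactly when their differentials are $K$-linearly independent. Define
$$\alpha_i=\frac{d\phi_i}{\phi_i}+w_i\,dw_i,\qquad \gamma_i=d\Phi_i-\phi_i\,dw_i-\Phi_i\alpha_i.$$
These forms vanish on every $\partial_l$, and
$$d\alpha_i=0,\qquad d\gamma_i=\alpha_i\wedge\gamma_i.$$
By Cartan's formula, their Lie derivatives along the $\partial_l$ vanish.

Let $T_0$ be the $\mathbb C$-span of the $\alpha_i$, and $T$ that of all the $\alpha_i,\gamma_i$. Elements of $T$ that are independent over $\mathbb C$ are independent over $K$. Indeed, take a shortest $K$-relation with one coefficient equal to $1$. Its Lie derivatives are shorter relations, so all its coefficients are constant.

We claim that the $\gamma_i$ are $\mathbb C$-independent modulo $T_0$. Otherwise take a minimal nonempty set $I$ with $\sum_{i\in I}c_i\gamma_i\in T_0$ and all $c_i\ne0$. Applying $d$ gives
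$$\sum_{i\in I}c_i\,\alpha_i\wedge\gamma_i=0,$$
and by the previous paragraph this holds in $\bigwedge^2_{\mathbb C}T$. Contracting with any linear functional $\lambda$ on $T$ gives $\sum_I c_i\lambda(\alpha_i)\gamma_i\in T_0$. By minimality, $\lambda(\alpha_i)$ does not depend on $i\in I$. So the $\alpha_i$ with $i\in I$ coincide.

If $I$ contains $i\ne j$, put $v=(w_j^2-w_i^2)/2$. Then $0=\alpha_i-\alpha_j=d(e^v)/e^v-dv$, so $v$ and $e^v$ are algebraically dependent. This is impossible because $v$ is nonconstant.

If $I=\{i\}$, then $\alpha_i\wedge\gamma_i=0$, whence $dw_i\wedge d\phi_i\wedge d\Phi_i=0$. As $w_i$ takes all values in an interval, $u,\Phi'(u),\Phi(u)$ are algebraically dependent. But $\Phi'$ is transcendental, and $\Phi$ is not elementary by Liouville's theorem [20]. This proves the claim.

Thus $\dim T=\rho+\dim T_0$. Since $T$ vanishes on the $\partial_l$, adjoining $dx^1,\dots,dx^n$ to a basis of $T$ gives $n+\rho+\dim T_0$ differentials independent over $K$. On the other hand, the $dx^l$, the $d\Phi_i$ and a basis of $T_0$ span all differentials, and this spanning list has the same size. It is therefore independent.

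Hence $\mathbb C(x,\Phi_1,\dots,\Phi_\rho)=\mathbb C(x,\psi(w_1),\dots,\psi(w_\rho))$ has transcendence degree $n+\rho$. □

**Theorem 5.** *A GELU network that satisfies a polynomial constraint takes its values in an affine subspace on which the constraint holds. A polynomial $g$ is realizable for GELU if and only if it vanishes on the affine hull of the labels, and then one hidden layer suffices.*

**Proof.** Write $f=\mathcal A(x,\psi(w_1),\dots,\psi(w_\rho))$ with $\mathcal A$ affine. If $g\circ f=0$, then $g\circ\mathcal A$ is the zero polynomial by Lemma 4. So $g$ vanishes on the image of $\mathcal A$, which contains all values of $f$.

Conversely, interpolate the labels with one hidden layer in affine coordinates on their hull. □

### 4.6. Unit-Norm Outputs

Although there is no general criterion for logistic type, the rational model yields a simple obstruction.

**Theorem 6.** *Suppose a nonconstant sigmoid, tanh, Swish, Mish or GELU network satisfies a polynomial constraint $g\ne0$. Then the highest-degree homogeneous part of $g$ vanishes at some nonzero real vector. For Swish, Mish and GELU, the real zero set of $g$ contains a line. In particular, a network with any of the five activations and with $\|f\|_2$ constant is constant.*

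**Proof.** The direction of a line in the zero set is a zero of the highest-degree part. So Theorem 5 settles GELU. In the other cases, restrict to an input line on which $f$ is nonconstant, so that $n=1$.

*Sigmoid.* In (9), fix all but one of the $t_i$ at positive values, keeping the map nonconstant. Write the remaining variable as $e^u$. We obtain
$$F(u)=a_0+\sum_j a_j\sigma(\nu_ju+b_j),\qquad \nu_j\in\mathbb Z\setminus\{0\},\qquad g\circ F=0.$$
This is a nonconstant rational function of $e^u$, finite at $0$ and $\infty$, so it has a pole $u_0\in\mathbb C$. Every pole of $\sigma$ is simple with residue $1$. The residue of $F$ at $u_0$ is therefore a nonzero real vector. The most singular term of $g\circ F$ shows that the highest-degree part of $g$ vanishes at this vector.

*Swish and Mish.* Let $\partial$ denote differentiation of $\mathbb R(x,t)$ in $x$ with $t$ fixed. We prove by induction on $i$ that $\partial F\ne0$ for every nonconstant $F\in V_i$. This is clear for $i=0$. For $i\ge1$ write
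$$F=F_0+\sum_\kappa\sum_j a_{\kappa j}\,\psi(\nu_{\kappa j}u_\kappa+b_{\kappa j}),\qquad F_0\in V_{i-1}.$$
Here $\kappa$ ranges over primitive vectors of level $i$ with $\kappa_i>0$, and $u_\kappa=\langle\kappa,v\rangle$ is a nonconstant element of $V_{i-1}$. The $\nu_{\kappa j}$ are nonzero integers. For Swish we make them positive using $\psi(-u)=\psi(u)-u$. After merging terms, the coefficients are nonzero and the pairs $(\nu_{\kappa j},b_{\kappa j})$ are distinct for each $\kappa$.

If no terms remain, the induction hypothesis applies. Otherwise
$$\partial F=\partial F_0+\sum_\kappa(\partial u_\kappa)R_\kappa(t^\kappa),\qquad R_\kappa(\tau)=\sum_j a_{\kappa j}\nu_{\kappa j}\,r(e^{b_{\kappa j}}\tau^{\nu_{\kappa j}}).$$
Each nonempty sum $R_\kappa$ has a pole in $\mathbb C\setminus\{0\}$. To see this, take a term with $|\nu|$ maximal, and its pole of least positive argument. This argument is $\pi/|\nu|$ for Swish and $3\pi/(4|\nu|)$ for Mish. Terms with smaller $|\nu|$ have no pole of that argument, and other terms with the same $\nu$ have poles of a different modulus.

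For Mish, one term with exponent $-\nu$ may share the pole. The two contributions to the residue of $R_\kappa\,d\tau/\tau$ are then nonzero real multiples of $1-\mathrm i$ and $1+\mathrm i$, which cannot cancel.

As in Proposition 1, the functions $R_\kappa(t^\kappa)$ for different $\kappa$ share no pole in $t_i$. Neither $\partial F_0$ nor $\partial u_\kappa$ involves $t_i$, and $\partial u_\kappa\ne0$ by induction. Hence $\partial F\ne0$.

By Lemma 1(b), it follows that $f=xF_1(t)+F_2(t)$ with $F_1\not\equiv0$. Fix a positive $t$ with $F_1(t)\neq0$ and vary $x$. By Lemma 1(c), the resulting line lies in the zero set of $g$. □

## 5. Discussion

### 5.1. Inductive Bias in Practice

An architectural constraint can serve two purposes. An affine constraint, such as summing to one, is realizable on all consistent data for all five activations. Exact solutions then exist, and the null-set theorem of [1] describes a true obstacle to finding them.

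For unit vectors, $M_{\rm good}$ is empty as soon as two labels differ. The same holds for orthogonal matrices, whose Frobenius norm is constant. Here a normalizing layer adds functions that the network could not express, and no optimizer or penalty can replace it.

### 5.2. Fixed and Unrestricted Architectures

For a fixed architecture of logistic type and rational inputs to the problem, nonemptiness of $M_{\rm good}$ is a sentence in the real exponential field. It is therefore decidable under Schanuel's conjecture [6]. Theorem 4 concerns the union over all architectures. Interpolation alone has an explicit sufficient width, but by Corollary 1 no computable amount of overparameterization suffices for all realizable instances once an exact constraint is added.

### 5.3. Limitations

#### 5.3.1. Activation Functions

Theorem 5 concerns exact GELU. Its usual approximation has the form $\tilde\psi(u)=u\,\sigma(\beta_1u+\beta_3u^3)$ with $\beta_1,\beta_3>0$. The four functions $\tilde\psi(jx)$, $1\le j\le4$, lie in $\mathbb R(x,e^{\beta_1x},e^{\beta_3x^3})$, so they satisfy a nontrivial polynomial relation. They satisfy no affine relation, since they tend to zero at different rates as $x\to-\infty$. The criterion thus fails for $\tilde\psi$, and we do not know whether realizability is decidable for it. For Swish and Mish we have not proved the analogue of Corollary 2.

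#### 5.3.2. The Constraints

The output dimension in Theorem 4 is fixed, but we have not tried to make it small. Special families of constraints may well be decidable. The GELU criterion does not extend to all analytic constraints, as $y_2=\psi(y_1)$ shows. All results concern exact identities with real weights, and Remark 1 shows that they do not by themselves obstruct approximation.

## 6. Conclusions

Whether a network can satisfy a pointwise constraint at all depends sharply on its activation. For GELU, every polynomial constraint that is met exactly follows from affine ones. For sigmoid, tanh, Swish and Mish, a single quartic constraint on two training points encodes the halting problem. It remains to find the least output dimension at which undecidability occurs.
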